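\documentclass[10pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{Estimating the Density of Sums of Dependent Log-Normals:\\
The Volatility Exponent in the Main Body Is One\\ under Randomized SETH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cost of estimating, to a given relative error, the density of a sum of $d$
dependent log-normal variables. Let $\sigma$ be the largest standard deviation of their
logarithms. We prove that approximating the density within a factor of two is NP-hard even
between the 40th and 60th percentiles, where the distribution function is easy to estimate.
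Under the randomized strong exponential time hypothesis (SETH), no algorithm does so in time
$(1+\sigma)^{1-\eta}$ times a polynomial in the input length, for any $\eta>0$. We then
construct two unbiased estimators with linear or nearly linear dependence on $\sigma$ for every
positive definite covariance matrix, however ill-conditioned. Between any two fixed percentiles,
one has relative variance $O((1+\sigma)\ln(2+\sigma))$, uniformly in $d\ge3$. The other uses
exact conditional samples to estimate the ratio of the density to the distribution function.
After a pilot run that succeeds with probability at least $0.9$, its relative variance is
$O((1+\sigma)d^3)$ everywhere below a fixed percentile, including the whole left tail.
\end{abstract}

\noindent\textbf{Keywords} Log-normal distribution $\cdot$ Density estimation $\cdot$
Conditional Monte Carlo $\cdot$ Fine-grained complexity $\cdot$ Ehrhard's inequality

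\section{Introduction}

Sums of log-normals (SLN) describe portfolio values, the averages underlying Asian options, and
interference in wireless networks. Their probability density function (pdf) is needed for
likelihood calculations and for confidence intervals around quantiles. Since it has no closed
form, it is often estimated by simulation.

Asmussen \cite{asm} obtained unbiased pdf estimators for sums by conditioning on all but one
term. Botev, Salomone and Mackinlay \cite{bsm} proposed a smooth \emph{push-out} estimator for
dependent log-normals, and found numerically that it is accurate in the main body of the
distribution. Laub, Salomone and Botev \cite{lsb} extended it to other sums. Later, L'Ecuyer,
Puchhammer and Ben Abdellah \cite{lpb} gave general conditions for a conditional density
estimator to be unbiased with finite variance, and Gilbert, Kuo and Sloan \cite{gks} analyzed the
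combination of conditioning and quasi Monte Carlo, with the SLN as their example.

These works concern a fixed model. They do not bound the relative error uniformly over covariance
matrices, and we know of no lower bound for the SLN density that applies to all algorithms. In
this article we give bounds of both kinds. The governing parameter is the largest volatility
$\sigma$, that is, the largest standard deviation of the logarithm of a summand.

\paragraph{Lower bound.}
Approximating the pdf within a factor of two is NP-hard between the 40th and 60th percentiles,
even for nonnegative correlations. Under randomized SETH it requires time $\sigma^{1-o(1)}$, up
to polynomial factors in the input length. On the class of inputs used in the proof, we determine
the optimal exponent for coarser approximations too (Theorem~\ref{thm:hard}). The hard inputs have
very large $\sigma$, as the upper bounds show they must.

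\paragraph{Left tail estimator.}
Given exact samples conditioned on the left tail event, such as those produced in \cite{bsm}, we
estimate the ratio of the pdf to the cumulative distribution function (cdf). With probability at
least $0.9$ over a pilot run, the estimator never exceeds $O((1+\sigma)d^3)$ times its mean. This
holds for all positive definite covariance matrices and all thresholds below a fixed percentile
(Theorem~\ref{thm:ray}).

\paragraph{Dimension-free estimator.}
Between two fixed percentiles, and for $d\ge3$, we give a pdf estimator with relative variance
$O((1+\sigma)\ln(2+\sigma))$. The constant depends only on the two percentiles
(Theorem~\ref{thm:free}). In contrast, in the Black-Scholes model the relative variance of the
push-out estimator at the median grows at least linearly in $d$, whatever importance sampling
measure is used with it.

\paragraph{Wider implications.}
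It is argued in \cite{bsm} that asymptotic guarantees for rare-event estimators can mislead. Our
lower bound shows that a rare event can also dominate a calculation that appears to involve none.
Near the median, almost all of the density may come from an exponentially unlikely configuration
of the summands.

\medskip
Section~\ref{sec:limits} examines two existing estimators and states the lower bound.
Section~\ref{sec:new} describes the new estimators. It is followed by concluding remarks and by
an appendix with the longer proofs.

\section{Limits of Density Estimation}\label{sec:limits}

Let $S=X_1+\dots+X_d$, where $\ln X\sim\mathsf N(\nu,\Sigma)$ and $\Sigma=LL^\top$ is positive
definite. If $a_i^\top$ are the rows of $L$, then $S=s(Z)$, where $Z\sim\mathsf N(0,I)$ and
\[
s(z)=\sum_{i=1}^d\exp(\nu_i+a_i^\top z)
\]
is strictly convex. We write $\phi$ for the standard normal density in any dimension, $\Phi$ for
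the univariate normal cdf, and $|\cdot|$ for the Euclidean norm. For $\gamma>0$, put
\[
\ell=\ell(\gamma)=\PP(S\le\gamma),\qquad f=\ell'(\gamma),\qquad b=\Phi^{-1}(\ell),\qquad
K=\{z:s(z)\le\gamma\}.
\]
The \emph{main body} is the range $p\le\ell\le1-p$ for a fixed $p\in(0,1/2)$. Finally, let
\[
\sigma=\max_i\sqrt{\Sigma_{ii}},\qquad u=L^{-1}\one,\qquad
\kappa=\sigma|u|=\sigma\sqrt{\one^\top\Sigma^{-1}\one}.
\]
The function $\ln s$ is $\sigma$-Lipschitz, so Gaussian isoperimetry (fact (F2) in the appendix)
gives
\begin{equation}\label{eq:iso}
\gamma f\ge\phi(b)/\sigma .
\end{equation}

\subsection{Push-Out Estimator}

The estimator $\hat f_{\rm PO}$ of \cite[Equation (4)]{bsm} applies importance sampling to the
identity $\gamma f=\E[-u^\top Z;\,Z\in K]$. Without a change of measure, \eqref{eq:iso} bounds its
relative variance in the main body by $O(\kappa^2)$.

No change of measure removes the factor $|u|^2$. Importance sampling preserves the first absolute
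moment, and $\PP(|u^\top Z|\le x|u|)\le x\sqrt{2/\pi}$. Hence
\begin{equation}\label{eq:po}
\E\hat f_{\rm PO}^2\ge\frac{(\E[|u^\top Z|;\,Z\in K])^2}{\gamma^2}
\ge\frac{|u|^2}{\gamma^2}\Big(\int_0^\infty\big(\ell-x\sqrt{2/\pi}\big)^+\dd x\Big)^2
=\frac{\pi\ell^4|u|^2}{8\gamma^2}.
\end{equation}

For example, take a fixed Black-Scholes model observed on $d$ equally spaced dates up to a fixed
maturity. Then $\Sigma_{ij}=\sigma^2\min(i,j)/d$ and $\kappa^2=d$. Let $\gamma$ be the median and
$\gamma'$ the lower quartile of $S$. The cdf is log-concave, so $f\le\ln2/(2(\gamma-\gamma'))$.
Since $S/d$ converges to the time average of the price, which has no atoms, $\gamma f$ stays
bounded as $d\uparrow\infty$. By \eqref{eq:po}, the relative variance is at least of order $d$.

\subsection{Conditional Estimator}

Conditioning, as in \cite{gks,lpb}, does better. Let $Z_\perp$ be the component of $Z$ orthogonal
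to $u$. Since $s(z+tu)=e^ts(z)$, the density of $S$ at $\gamma$ given $Z_\perp$ is
\begin{equation}\label{eq:cond}
\hat f_{\rm C}=\frac{|u|}{\gamma}\,\phi\Big(|u|\ln\frac{\gamma}{s(Z_\perp)}\Big)
\le\frac{|u|}{\gamma}.
\end{equation}
By \eqref{eq:iso}, its relative variance in the main body is $O(\kappa)$. Having passed from
$\kappa^2$ to $\kappa$, one may ask whether a further improvement is possible.

\subsection{Lower Bound for All Algorithms}

Call a rational input $(\nu,\Sigma,\gamma)$ \emph{regular} if
\[
2/5\le\ell(\gamma)\le3/5,\qquad \Sigma\succeq I/d,\qquad \Sigma_{ij}\ge0\ \text{ for all }i,j,
\]
and let $B$ be its length in bits. An algorithm \emph{approximates $f$ within a factor $A$} if its
output lies in $[f/A,Af]$ with probability at least $2/3$. Randomized SETH (see \cite{ip}) asserts
that for each $\eta>0$ there is a $k$ such that no bounded-error algorithm solves $k$-SAT on $N$
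variables in time $O(2^{(1-\eta)N})$.

\begin{thm}[Optimal Volatility Exponent]\label{thm:hard}
Fix a rational $\alpha\in[0,1/2)$, and consider the problem of approximating $f$ within a factor
$2(1+\sigma)^\alpha$ on regular inputs.
\begin{enumerate}
\item The problem is NP-hard. In particular, it cannot be solved in time $B^{O(1)}$ unless
$\mathrm{NP}\subseteq\mathrm{BPP}$.
\item Under randomized SETH, it cannot be solved in time $(1+\sigma)^{1-2\alpha-\eta}B^{O(1)}$ for
any $\eta>0$.
\item It can be solved in time $(1+\sigma)^{1-2\alpha}B^{O(1)}$.
\end{enumerate}
\end{thm}

Thus, under randomized SETH, no unbiased estimator whose replications take polynomial time has
relative variance $(1+\sigma)^{1-\eta}d^{O(1)}$ on all regular inputs. These inputs have
$\kappa\le\sigma d$, so a bound $\kappa^{1-\eta}d^{O(1)}$ is also impossible.

The proof, given in the appendix, uses two kinds of summands. \emph{Fast} summands have volatility
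of order $\sigma$ and act as the walls of a polytope. They cross the threshold so quickly that they
contribute only about $1/\sigma$ to the density. \emph{Slow} summands contribute much more, provided
that they can reach the threshold inside the polytope. We arrange that they can do so exactly when
a given formula is satisfiable. The hardness of maximizing a convex function over a polytope is
classical (see \cite{bgkl}), and splitting the variables into blocks is a standard device
\cite{pw}. The additional work is to give the polytope constant Gaussian measure while each of the
$2^N$ assignments keeps measure $2^{-N(1+o(1))}$.

\section{Accurate Estimation for Arbitrary Covariance}\label{sec:new}

In applications $\sigma$ is usually moderate, while $\kappa$ can be arbitrarily large, as in the
Black-Scholes example. Theorem~\ref{thm:hard} leaves room to replace $\kappa$ by $1+\sigma$, and we
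now do so. In this section we assume exact real arithmetic and list the scalar equations and
integrals that a replication requires.

\subsection{Ray Estimator}

Let $Z^*$ have the law of $Z$ given $Z\in K$. It can be simulated by plain rejection in the main
body, and by the exact sampler of \cite[Section 2.2]{bsm} in the left tail. We estimate $h=f/\ell$
as follows.
\begin{enumerate}
\item \textbf{Pilot run:} let $c$ be the average of $80d$ independent copies of $Z^*$.
\item \textbf{Replication:} draw a new $Z^*$. If the ray from $c$ through $Z^*$ stays in $K$, set
$\hat h=\Lambda=0$. Otherwise, find the point $x$ at which it leaves $K$, and set
\begin{equation}\label{eq:ray}
\hat h=\frac{\Lambda}{(x-c)^\top\nabla s(x)},\qquad
\Lambda=\frac{\phi(x)}{\int_0^1\phi(c+t(x-c))\,t^{d-1}\dd t}.
\end{equation}
\end{enumerate}
Besides the sample, a replication takes $O(d^2)$ operations, one scalar convex equation and one
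univariate integral. Differentiation along rays is familiar from the spherical-radial gradient
formulas of van Ackooij and Henrion \cite{vah}. Our choice of the center $c$ makes the error
uniform in the model.

\begin{thm}[Uniformly Bounded Relative Error]\label{thm:ray}
There is an absolute constant $C$ such that the following holds for all $d,\nu,\gamma$ and positive
definite $\Sigma$. Almost surely $\E[\hat h\mid c]=h$. With probability at least $0.9$, the pilot
run returns a center for which every replication satisfies
\[
0\le\frac{\hat h}{h}\le\frac{C(1+\sigma)d^3}{(1-\ell)^2}.
\]
For such a center, the same quantity bounds the relative variance.
\end{thm}

Multiplying by an independent unbiased estimator of $\ell$ gives an unbiased estimator of $f$.
Hence, throughout the left tail, estimating the pdf reduces to estimating the cdf and drawing
$O((1+\sigma)d^3)$ conditional samples.

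\subsection{Subspace Estimator}

In the main body the dimension can be removed from the variance altogether. Let $d\ge3$, and let
$U$ be a uniformly distributed $d\times3$ matrix with orthonormal columns. Let $V\in\R^3$ be
independent of $U$, with density
\[
g(v)=\frac{\chi_d(|v|)}{4\pi|v|^2},
\]
where $\chi_d$ is the chi density with $d$ degrees of freedom. Then $UV\sim\mathsf N(0,I)$. Put
$\Psi(v)=s(Uv)$. The conditional density of $\Psi(V)$ given $U$ is the surface integral
\[
\bar f=\int_{\{\Psi=\gamma\}}\frac{g}{|\nabla\Psi|}\dd\mathcal H ,
\]
where $\mathcal H$ denotes surface measure. We estimate this integral with random lines, as in the
Cauchy-Crofton formula. Let $q$ be the $\mathsf N(0,dI)$ density on $\R^2$.
\begin{enumerate}
\item \textbf{Draw} $U$ and compute $LU$.
\item \textbf{Repeat} independently $\lceil\sqrt d\,\rceil$ times: draw $j$ uniformly from
$\{1,2,3\}$ and $y\sim q$. Fix the two coordinates $v_{-j}$ other than $v_j$ at $y$, and compute
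\[
W=\frac{3}{q(y)}\sum_{v:\ v_{-j}=y,\ \Psi(v)=\gamma}\frac{g(v)}{\|\nabla\Psi(v)\|_1}.
\]
\item \textbf{Return} the average $\hat f$ of the values $W$.
\end{enumerate}
By strict convexity, the sum has at most two terms. A replication takes $O(d^2)$ operations and
$\lceil\sqrt d\,\rceil$ scalar convex equations, in which each function evaluation costs $O(d)$.
There are no tuning parameters, and $\Sigma$ is never inverted.

\begin{thm}[Dimension-Free Relative Error]\label{thm:free}
For each $p\in(0,1/2)$ there is a constant $C_p$ such that, for all $d\ge3$, all $\nu$, all positive
definite $\Sigma$ and all $\gamma$ with $p\le\ell(\gamma)\le1-p$,
\[
\E\hat f=f,\qquad \frac{\E\hat f^2}{f^2}\le C_p(1+\sigma)\ln(2+\sigma).
\]
\end{thm}

\begin{proof}
Define the \emph{spread} $\tau>0$ by $\ell(\gamma-\tau)=\Phi(b-1)$. Lemma~\ref{lem:var} below gives
unbiasedness and bounds $\E\hat f^2/f^2$ by an increasing function of $1/(f\tau)$. Substituting the
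bound of Lemma~\ref{lem:spread} gives the result.
\end{proof}

Both lemmas are proved in the appendix under the assumptions of the theorem.

\begin{lem}[Second Moment]\label{lem:var}
We have $\E\hat f=f$ and
$\displaystyle\frac{\E\hat f^2}{f^2}\le\frac{C_p}{f\tau}\sqrt{\ln\Big(2+\frac1{f\tau}\Big)}$.
\end{lem}

\begin{lem}[Density and Spread]\label{lem:spread}
We have $\displaystyle\frac1{f\tau}\le C_p(1+\sigma)\sqrt{\ln(2+\sigma)}$.
\end{lem}

Lemma~\ref{lem:spread} is much stronger than \eqref{eq:iso} when $S$ is concentrated, since $\tau$
is then far smaller than $\gamma$. Both proofs use Ehrhard's inequality to control the lower
deviations of a convex function, an idea due to Paouris and Valettas \cite{pv}.

\section{Conclusions}

In the main body, the push-out bound $\kappa^2$ on the relative variance can be lowered to the
smaller of $\kappa$ and $(1+\sigma)\ln(2+\sigma)$, with constants free of the dimension. Under
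randomized SETH, estimators computable in polynomial time cannot lower the exponent of $\kappa$ or
of $\sigma$, even at the price of a polynomial factor in $d$.

Our results are theoretical: we have neither optimized the constants nor run numerical
experiments. They do not cover the far right tail, and we make no claim that the new estimators
retain the quasi Monte Carlo acceleration reported in \cite{bsm}. It remains open whether the
logarithm in Theorem~\ref{thm:free} is needed, and whether a dimension-free bound holds in the left
tail at a comparable cost per replication.

\appendix
\section*{Appendix}

We use the following known facts, in which $Z$ is a standard normal vector and $\zeta$ is a standard
normal variable.
\begin{itemize}
\item[(F1)] If $F$ is convex, then $t\mapsto\Phi^{-1}(\PP(F(Z)\le t))$ is concave \cite{ehr}. In
particular, $\ell$ is log-concave.
\item[(F2)] If $F$ is $a$-Lipschitz, then $F(Z)$ has the law of $T(\zeta)$ for a nondecreasing
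$a$-Lipschitz function $T$ \cite[Lemma 2.2]{val}. Also,
$\int_{\partial K}\phi\dd\mathcal H\ge\phi(b)\ge\sqrt{2/\pi}\,\ell(1-\ell)$. Both statements follow
from the Gaussian isoperimetric inequality \cite{bor}.
\item[(F3)] If $D$ is a Borel set with $0<\PP(Z\in D)<1$, then $y\mapsto\Phi^{-1}(\PP(Z+y\in D))$ is
$1$-Lipschitz, by the Neyman-Pearson lemma.
\item[(F4)] Conditioned on a convex set, $Z$ has covariance $\preceq I$ and log-concave marginals
\cite{bl}. A nonnegative variable with a log-concave density has standard deviation at most its
mean \cite{bp}.
\item[(F5)] If $P\ne0$ is a polynomial of degree at most two, then
$\PP(|P(Z)|\le\delta\sqrt{\E P(Z)^2})\le C\sqrt\delta$ for an absolute constant $C$ \cite{cw}.
\end{itemize}

\subsection*{Proof of Theorem~\ref{thm:hard}}

\emph{Construction.} Fix $k\ge3$, and take a formula on $N$ variables whose clauses have between one
and $k$ literals. After adding dummy variables, split the variables into $n\ge2$ blocks of size
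$\log_2m$. A \emph{pair} consists of a block and an assignment to that block, so there are $nm$
pairs. Call a set $F$ of pairs \emph{forbidden} if it consists of two pairs from the same block, or
of at most $k$ pairs from distinct blocks that together falsify a clause. The formula is satisfiable
if and only if some set of $n$ pairs has no forbidden subset.

Choose a rational $R>0$ with $O(\log(nm))$ bits and $0\le R^2-2\ln(100nm)\le1$. Put
\[
\beta=\lceil kR\ln(20nm)\rceil,\qquad \xi=\frac1{40n\beta},\qquad
H=\Big(\frac{500nm}{\xi}\Big)^n,\qquad \gamma=n-\frac12 .
\]
Let $G_0$ and the $G_v$, one for each pair $v$, be independent standard normals. The \emph{slow}
exponents are $\beta(G_v-R)$, one for each pair. The \emph{fast} exponents are
\[
\lambda G_0,\qquad \lambda(G_v-R)\ \text{ for each pair }v,\qquad
\lambda\Big(\frac1R+\sum_{v\in F}(G_v-R)\Big)\ \text{ for each forbidden }F.
\]
The total number $d$ of exponents satisfies $nm\le d\le2(nm)^k$. We take $\lambda$ to be the least
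power of two with $\lambda^{1-2\alpha}\ge Hd^2$.

To obtain $\ln X_1,\dots,\ln X_d$, add independent $\mathsf N(0,1/d)$ noise to each exponent. Then
$\nu$ and $\Sigma$ are rational, $\Sigma$ has nonnegative entries, and $\Sigma\succeq I/d$. With
$D=\ln(20dn)$ we have
\[
\xi\le\min(1/R,1/80),\qquad \lambda\xi\ge d^2\ge D,\qquad 1+\sigma\le k\lambda .
\]
Let $\mathcal N$ be the event that all the noise terms have modulus at most $1/(40n)$. We assume,
and verify below, that
\begin{equation}\label{eq:noise}
2d\exp\big(-d/(3200n^2)\big)\le1/\lambda ,
\end{equation}
so that $\PP(\mathcal N^c)\le1/\lambda$. Let $S_{\rm slow}$ and $S_{\rm fast}$ be the sums of the
exponentials of the slow and the fast exponents, without noise. On $\mathcal N$, the sum $S$ is
within a factor $e^{1/(40n)}\le1+1/(20n)$ of $S_{\rm slow}+S_{\rm fast}$.

Call $v$ \emph{active} if $G_v\ge R-1/(kR)$, and \emph{low} if $G_v\le R-2/R$. The inactive pairs,
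which include the low ones, contribute at most $nm\,e^{-\beta/(kR)}\le1/20$ to $S_{\rm slow}$. If all
the fast exponents are at most $-D$, then $S_{\rm fast}\le1/20$.

\medskip\noindent\emph{The input is regular.} A pair fails to be low with probability at most
$\frac12e^{2-R^2/2}\le0.04/(nm)$. Suppose that all pairs are low, $G_0\le-\xi$, and $\mathcal N$
occurs. Then every fast exponent is at most $-\lambda\xi\le-D$, so $S<1$. Conversely, $S\le\gamma$
and $\mathcal N$ together imply $\lambda G_0\le\ln(2n)\le\lambda\xi$. Therefore
\begin{equation}\label{eq:reg}
\tfrac25\le0.96\,\Phi(-\xi)(1-1/\lambda)\le\ell(\gamma-\tfrac14)\le\ell(\gamma)
\le\Phi(\xi)+1/\lambda\le\tfrac35 .
\end{equation}

\medskip\noindent\emph{Satisfiable formulas.} Fix the $n$ pairs of a satisfying assignment. Consider
the event that $G_v\in[R-2\xi,R-\xi]$ for these pairs, all other pairs are low, $G_0\le-\xi$, and
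$\mathcal N$ occurs. Since $\phi(R)\ge1/(500nm)$, it has probability at least
$\frac25(\xi\phi(R))^n\ge2/(5H)$.

On this event all $G_v$ are below $R$ and every forbidden set contains a low pair. Hence every fast
exponent is at most $-\lambda\xi$, and
\[
\gamma<ne^{-2\beta\xi-1/(40n)}\le S\le\big(n+\tfrac1{10}\big)\big(1+\tfrac1{20n}\big)<\gamma+1 .
\]
Log-concavity of $\ell$ and \eqref{eq:reg} now give
\begin{equation}\label{eq:sat}
f\ge\ell(\gamma)\ln\frac{\ell(\gamma+1)}{\ell(\gamma)}
\ge\tfrac25\big(\ell(\gamma+1)-\ell(\gamma)\big)\ge\frac1{7H}.
\end{equation}

\medskip\noindent\emph{Unsatisfiable formulas.} Suppose that $\mathcal N$ occurs, $S\le\gamma$, and
no fast exponent lies in $[-D,D]$. Since $S_{\rm fast}\le2n<e^D$, all the fast exponents are below
$-D$. Thus $G_v<R$ for all $v$, and no forbidden set consists entirely of active pairs. As the
formula is unsatisfiable, at most $n-1$ pairs are active. It follows that
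\[
S\le\big(n-1+\tfrac1{10}\big)\big(1+\tfrac1{20n}\big)<\gamma-\tfrac14 .
\]
Each fast exponent is normal with standard deviation at least $\lambda$, so
\[
\ell(\gamma)-\ell(\gamma-\tfrac14)\le\frac1\lambda+\frac{2dD}{\sqrt{2\pi}\lambda}\le\frac{dD}\lambda .
\]
Using log-concavity and \eqref{eq:reg} again,
\begin{equation}\label{eq:unsat}
f\le4\ell(\gamma)\ln\frac{\ell(\gamma)}{\ell(\gamma-1/4)}\le\frac{6dD}{\lambda}.
\end{equation}

The square of the approximation factor is at most $4k\lambda^{2\alpha}$. The ratio of the bounds
\eqref{eq:sat} and \eqref{eq:unsat} exceeds this by a factor of at least
\[
\frac{\lambda^{1-2\alpha}}{168kHdD}\ge\frac{d}{168kD},
\]
which tends to infinity with $d$. For large $d$, an approximation of $f$ therefore decides
satisfiability.

\medskip\noindent\emph{Part 1.} Take $k=3$, let $m$ be the power of two in $[N^3,2N^3)$, and let
$n=\lceil N/\log_2m\rceil$. Then $d=N^{O(1)}$ and $\ln\lambda=O(N)$, so the input can be built in
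polynomial time. Since $d/n^2\ge N^2$, condition \eqref{eq:noise} holds for large $N$.

\medskip\noindent\emph{Part 2.} Suppose that time $(1+\sigma)^{1-2\alpha-\eta}B^{a}$ suffices, where
without loss of generality $\eta<1-2\alpha$. Given $k$, fix $n$ and let $m=2^{\lceil N/n\rceil}$.
With constants depending on $k,n,\alpha$,
\[
H\le2^NN^{O(1)},\quad d=O(2^{kN/n}),\quad \lambda^{1-2\alpha}\le2^{(1+2k/n)N}N^{O(1)},\quad
B\le2^{2kN/n}N^{O(1)} .
\]
Condition \eqref{eq:noise} holds for large $N$, because $d\ge2^{N/n}$. Building the input takes time
$2^{3kN/n}N^{O(1)}$. Since $1-2\alpha-\eta\le(1-2\alpha)(1-\eta)$, running the algorithm takes time
at most
\[
2^{[(1-\eta)(1+2k/n)+2ak/n]N}N^{O(1)} .
\]
For a large enough constant $n$, the total is $O(2^{(1-\eta/2)N})$. As $k$ was arbitrary, this
contradicts randomized SETH.

\medskip\noindent\emph{Part 3.} On a regular input, \eqref{eq:cond} gives
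$0\le\gamma\hat f_{\rm C}\le d$, and \eqref{eq:iso} gives $\gamma f\ge1/(3\sigma)$. Let
$t=(1+\sigma)^{2\alpha}/(3\sigma)$. By Chebyshev's inequality, the average $M$ of $O(1+d/t)$ copies
of $\gamma\hat f_{\rm C}$ satisfies $|M-\gamma f|\le\frac14\max(\gamma f,t)$ with probability at
least $0.9$. Suppose that it does.

If $M\ge t$, then $\gamma f\ge3t/4$, so $M$ has relative error at most $1/3$. If $M<t$, then
$1/(3\sigma)\le\gamma f\le4t/3$, so $(1+\sigma)^\alpha/(3\sigma)$ is within a factor
$\frac43(1+\sigma)^\alpha$ of $\gamma f$. The number of copies is $O(d(1+\sigma)^{1-2\alpha})$.
Finally, $\gamma\hat f_{\rm C}$ is an explicit $\sigma d^2$-Lipschitz function of $Z$, so it suffices
to generate $Z$ and to evaluate $\ln s$ and $\phi$ to $B^{O(1)}$ bits. \qed

\subsection*{Proof of Theorem~\ref{thm:ray}}

Let $\bar z$ and $\Gamma\preceq I$ be the mean and covariance of $Z^*$, and put
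$\|v\|=\sqrt{v^\top\Gamma^{-1}v}\ge|v|$. Let $\mathbf n$ be the outer unit normal at
$x\in\partial K$. Applying (F4) to the nonnegative variable $\mathbf n^\top(x-Z^*)$ gives
\begin{equation}\label{eq:ell}
\mathbf n^\top(x-\bar z)\ge\sqrt{\mathbf n^\top\Gamma\mathbf n}.
\end{equation}
Hence $K$ contains the ellipsoid $\{\|z-\bar z\|\le1\}$; compare \cite{kls} for uniform measures. For
any point $w$ and $j\in\{0,2\}$, the divergence theorem gives
\begin{equation}\label{eq:div}
\frac1\ell\int_{\partial K}\|x-w\|^j\,\mathbf n^\top(x-w)\,\phi\dd\mathcal H
=\E\big[\|Z^*-w\|^j\big(d+j-Z^{*\top}(Z^*-w)\big)\big].
\end{equation}

\medskip\noindent\emph{The pilot run.} Let $z_0$ minimize $|z|$ on $K$, and put
$\Delta(z)=(|z|^2-|z_0|^2)/2\le z^\top(z-z_0)$. With $w=z_0$ and $j=0$, the left side of
\eqref{eq:div} is nonnegative. Thus $\E\Delta(c)\le\E\Delta(Z^*)\le d$, where the first inequality is
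Jensen's. Also $\E\|c-\bar z\|^2=1/80$. By Markov's inequality, with probability at least $0.9$,
\begin{equation}\label{eq:good}
\|c-\bar z\|\le1/2,\qquad \Delta(c)\le20d .
\end{equation}
From now on we condition on $c$, which is almost surely an interior point of $K$.

\medskip\noindent\emph{Unbiasedness.} In the coordinates $z=c+t(x-c)$, with $x\in\partial K$, the
volume element is $t^{d-1}\mathbf n^\top(x-c)\dd\mathcal H\dd t$. Hence, for any $F\ge0$,
\begin{equation}\label{eq:cone}
\E[\Lambda F(x)]=\frac1\ell\int_{\partial K}F(x)\,\mathbf n^\top(x-c)\,\phi\dd\mathcal H .
\end{equation}
Since $\mathbf n=\nabla s/|\nabla s|$, the coarea formula gives
$\E\hat h=\ell^{-1}\int_{\partial K}\phi/|\nabla s|\dd\mathcal H=h$.

\medskip\noindent\emph{Upper bound on $\hat h$.} Assume \eqref{eq:good}, and let
$\delta=\gamma-s(c)>0$. Since $\phi$ is log-concave and $\phi(c)\ge e^{-\Delta(c)}\phi(x)$,
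\[
\phi(c+t(x-c))\ge e^{-(1-t)\Delta(c)}\phi(x)\ge t^{\Delta(c)}\phi(x).
\]
Thus $\Lambda\le d+\Delta(c)\le21d$. Put $\psi(t)=s(c+t(x-c))$, so that $\hat h=\Lambda/\psi'(1)$.
Convexity gives $\psi'(1)\ge\delta$, whence
\begin{equation}\label{eq:hup}
\hat h\le21d/\delta .
\end{equation}

\medskip\noindent\emph{Lower bound on $h$.} Let $r=\|x-c\|$. As $K$ contains $\{\|z-c\|\le1/2\}$, we
have $r\ge1/2$ and $\psi(-1/(2r))\le\gamma$. The latter inequality and convexity give
$-\psi'(0)\le2r\delta$.

Write $\psi(t)=\sum_iw_ie^{ty_i}$, where $w_i>0$ and $|y_i|\le\sigma r$. For all real $y$,
\[
y(e^y-1)\le(2+y^+)(e^y-1-y).
\]
Indeed, for $y\ge0$ this says that $e^y\ge1+y+y^2/2$, and for $y<0$ that
$\int_0^1(1-2t)e^{ty}\dd t\ge0$. Multiplying by $w_i$ and summing yields
$\psi'(1)-\psi'(0)\le(2+\sigma r)(\delta-\psi'(0))$. Therefore
\[
\psi'(1)\le(2+\sigma r)(1+2r)\delta\le16(1+\sigma)r^2\delta .
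\]
By the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:cs}
(\E\Lambda)^2\le\E[\Lambda/\psi'(1)]\;\E[\Lambda\psi'(1)]\le16(1+\sigma)\,h\delta\,\E[\Lambda r^2].
\end{equation}
For $z\in K$ we have $-z^\top(z-c)\le(|c|^2-|z|^2)/2\le20d$. So \eqref{eq:cone} and \eqref{eq:div}
give
\[
\E[\Lambda r^2]\le(21d+2)(d+1/4)\le29d^2 .
\]

It remains to bound $\E\Lambda$ from below. By \eqref{eq:ell} and \eqref{eq:good},
$\mathbf n^\top(x-c)\ge\frac12\mathbf n^\top(x-\bar z)$. Hence $\E\Lambda\ge J/2$, where by
\eqref{eq:div}
\[
J=\frac1\ell\int_{\partial K}\mathbf n^\top(x-\bar z)\,\phi\dd\mathcal H=\operatorname{tr}(I-\Gamma).
\]
If $J<3/4$, then $\Gamma\succeq I/4$, because $I-\Gamma$ is positive semidefinite. In that case
\eqref{eq:ell} and (F2) give $J\ge\phi(b)/(2\ell)\ge(1-\ell)/3$. So in either case
$\E\Lambda\ge(1-\ell)/6$. Now \eqref{eq:cs} bounds $1/(h\delta)$ by a constant times
$(1+\sigma)d^2/(1-\ell)^2$, and \eqref{eq:hup} completes the proof. \qed

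\subsection*{Proof of Lemma~\ref{lem:var}}

In this proof and the next, $c$ and $C$ are positive constants that depend only on $p$ and may change
from line to line. For $\theta\in(0,1]$, write $Z=\sqrt{1-\theta^2}\,Z'+\theta Z''$ with independent
standard normal $Z',Z''$, and put
\begin{equation}\label{eq:probit}
b_t(Z')=\Phi^{-1}\big(\PP(S\le t\mid Z')\big).
\end{equation}
This function is concave in $t$ by (F1), and $\theta^{-1}$-Lipschitz in $Z'$ by (F3).

Let $\mu$ be the measure $\phi|\nabla s|^{-1}\dd\mathcal H$ on $\partial K$, and let
$I_\epsilon(z)=\epsilon^{-1}\mathbb I\{\gamma<s(z)\le\gamma+\epsilon\}$. Integrating along the
direction $u$ shows that $I_\epsilon\phi\dd z$ converges weakly to $\mu$ as $\epsilon\downarrow0$,
and that $\mu$ has mass $f$. Put
\[
\mathcal B=\frac f\tau\sqrt{\ln\Big(2+\frac1{f\tau}\Big)} .
\]
We must show that $\E\hat f=f$ and $\E\hat f^2\le C\mathcal B$.

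\medskip\noindent\emph{Step 1: the random lines.} The projection of $\{\Psi=\gamma\}$ along the
$j$-th axis has Jacobian $|\partial_j\Psi|/|\nabla\Psi|$. Summing over $j$ gives
$\E[W\mid U]=\bar f$. (If $\min\Psi=\gamma$, the level set is a single point, and both sides vanish.)

We have $\chi_d(r)=r^2\chi_{d-2}(r)/(d-2)$, and chi densities are bounded by one. Hence, with $r=|v|$,
\[
\frac{g(v)}{q(v_{-j})}\le\frac{d}{2(d-2)}\chi_{d-2}(r)e^{r^2/(2d)}
=\frac{d}{2(d-2)}\,\frac{\chi_{d-2}(r\sqrt{1-1/d})}{(1-1/d)^{(d-3)/2}}\le3 .
\]
As $W$ has at most two terms, the same change of variables gives
\[
\E[W^2\mid U]\le18\int_{\{\Psi=\gamma\}}\frac{g}{|\nabla\Psi|^2}\dd\mathcal H .
\]

Given $UV=x\neq0$, the range of $U$ is spanned by $x$ and a uniform plane in $x^\perp$. Thus
$|\nabla\Psi(V)|=|U^\top\nabla s(x)|\ge Y|\nabla s(x)|$, where $Y$ is distributed as the length of two
coordinates of a uniform unit vector in $\R^{d-1}$. A $\chi_2$ variable is the product of $Y$ and an
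independent $\chi_{d-1}$ variable, so $\E Y^{-1}\le\sqrt{\pi d/2}$.

For measurable $F\ge0$ we have
\begin{equation}\label{eq:fib}
\E\int_{\{\Psi=\gamma\}}F(U,v)\frac{g(v)}{|\nabla\Psi(v)|}\dd\mathcal H
=\int\E[F(U,V)\mid UV=x]\,\mu(\mathrm dx).
\end{equation}
To see this, note that $(U,v)\mapsto Uv$ is a submersion for $v\ne0$ and that $\nabla s$ never
vanishes. So $\{(U,v):v\ne0,\ s(Uv)=\gamma\}$ is a regular level set. The two sides of
\eqref{eq:fib} integrate $F$ against its coarea measure, by fixing first $U$ or first $Uv$. The left
side omits the points where $\nabla\Psi(v)=0$, and these form a null set because $Y>0$ almost surely.

Taking $F=1$ in \eqref{eq:fib} proves that $\E\hat f=f$. Taking $F=1/|\nabla\Psi|$ gives
\begin{equation}\label{eq:split}
\E\hat f^2\le\E\bar f^2+\frac{\E W^2}{\sqrt d}\le\E\bar f^2+C\int\frac{\dd\mu}{|\nabla s|}.
\end{equation}

\medskip\noindent\emph{Step 2: small gradients.} For $a>0$, let $s_a(z)=\inf_y\{s(y)+a|z-y|\}$. This
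function is convex, nonconstant and $a$-Lipschitz. It satisfies $s_a\le s$, with equality on the open
set $\{|\nabla s|<a\}$.

The function $\omega(t)=\Phi^{-1}(\PP(s_a(Z)\le t))$ is concave, and $\omega(\gamma-\tau)\ge b-1$. For
$t\ge\gamma$, put $y=\omega(t)-b+1$. Then $y\ge\tau/a$ by (F2), and $\omega'(t)\le y/\tau$ by
concavity. So the density of $s_a(Z)$ at $t$ is at most
$y\phi(y+b-1)/\tau\le C\tau^{-1}e^{-\tau^2/(4a^2)}$. Weak convergence now gives
\[
\mu(|\nabla s|<a)\le C\tau^{-1}e^{-\tau^2/(4a^2)} .
\]
Therefore
\[
\int\frac{\dd\mu}{|\nabla s|}=\frac1\tau\int_0^\infty\mu\big(|\nabla s|<\tau/y\big)\dd y
\le\frac1\tau\int_0^\infty\min\big(f,\,C\tau^{-1}e^{-y^2/4}\big)\dd y\le C\mathcal B .
\]

\medskip\noindent\emph{Step 3: conditional densities.} By the concavity of \eqref{eq:probit}, the
density of $S$ given $Z'$ at any $t\ge\gamma$ is at most
\[
\phi(b_t)\,\frac{b_t-b_{\gamma-\tau}}{\tau}\le\frac{Q}{\theta\tau},\qquad
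Q=1+\theta\max(0,-b_{\gamma-\tau}).
\]
The same bound therefore holds for $P_\theta=\E[I_\epsilon(Z)\mid Z']$.

The function $Q$ is $1$-Lipschitz in $Z'$. Since $\E\Phi(b_{\gamma-\tau})=\Phi(b-1)\ge c$, we have
$\PP(Q\le C)\ge c$. By (F2), $Q$ is stochastically smaller than $C_0+\zeta^+$, where $C_0$ depends only
on $p$. Splitting on the event $\{Q\le C_0+x\}$ gives, for $x>0$,
\[
\E P_\theta^2\le\frac{C_0+x}{\theta\tau}\,\E I_\epsilon(Z)+\frac{Ce^{-x^2/4}}{\theta^2\tau^2}.
\]
With $x=x_\theta=2\sqrt{\ln(2+1/(\theta f\tau))}$, this becomes
\begin{equation}\label{eq:ou}
\E P_\theta^2\le\frac{Cx_\theta}{\theta\tau}\big(\E I_\epsilon(Z)+f\big).
\end{equation}

\medskip\noindent\emph{Step 4: the random subspace.} Let $G$ be a $d\times3$ standard normal matrix,
and let $\Theta,\Theta'$ be independent uniform unit vectors in $\R^3$, independent of $G$. The polar
decomposition $G=U(G^\top G)^{1/2}$ and the choice $V=(G^\top G)^{1/2}\Theta$ realize the pair $(U,V)$,
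with $UV=G\Theta$. By Jensen's inequality,
\[
\E\big(\E[I_\epsilon(UV)\mid U]\big)^2\le\E\big(\E[I_\epsilon(G\Theta)\mid G]\big)^2
=\E[I_\epsilon(G\Theta)I_\epsilon(G\Theta')].
\]
Given $\rho=\Theta^\top\Theta'$, the vectors $G\Theta$ and $G\Theta'$ are standard normal with
cross-covariance $\rho I$. Put $\theta^2=1-|\rho|$. The conditional expectation of the product equals
$\E P_\theta^2$ if $\rho\ge0$, and is at most $\E P_\theta^2$ if $\rho<0$, by the Cauchy-Schwarz
inequality.

In three dimensions $\rho$ is uniform on $[-1,1]$, so $\theta$ has density $2\theta$ on $[0,1]$. This
cancels the factor $1/\theta$ in \eqref{eq:ou}. The coarea formula, applied on compact pieces of the
level set, gives $\bar f\le\liminf_{\epsilon\downarrow0}\E[I_\epsilon(UV)\mid U]$. Fatou's lemma then
yields
\[
\E\bar f^2\le\frac{Cf}{\tau}\int_0^1x_\theta\dd\theta\le C\mathcal B .
\]
Together with \eqref{eq:split} and Step 2, this proves the lemma. \qed

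\subsection*{Proof of Lemma~\ref{lem:spread}}

Define $A>0$ by $\Phi(-A)=p/2$. Let $\sigma_0\le1/2$ be the constant that Lemma~\ref{lem:small} below
provides for the range $|b|\le A+1$, and use \eqref{eq:probit} with $\theta=\sigma_0/(1+\sigma)$. Given
$Z'$, the variable $S$ is an SLN with covariance matrix $\theta^2\Sigma$, so its volatilities are at
most $\sigma_0$. Let $f_*$ and $\tau_*$ be its conditional density and conditional spread at $\gamma$.
On the event $\mathcal E=\{|b_\gamma(Z')|\le A+1\}$, Lemma~\ref{lem:small} gives $f_*\tau_*\ge c$.

We first bound $\PP(\mathcal E)$ from below. By (F2), $b_\gamma(Z')$ has the law of $T(\zeta)$, with
$T$ nondecreasing and $\theta^{-1}$-Lipschitz. If $T(A)<-A$, then
$\ell=\E\Phi(T(\zeta))<p/2+p/2$, which is impossible. So $T(A)\ge-A$, and similarly $T(-A)\le A$. By
continuity, $|T(y)|\le A$ for some $y\in[-A,A]$. Then $|T|\le A+1$ on $[y,y+\theta]$, whence
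\[
\PP(\mathcal E)\ge\theta\,\phi(A+1).
\]

Next, on $\mathcal E$ we have $\PP(S\le\gamma-\tau_*\mid Z')\ge\Phi(-A-2)$. For $j\ge1$, (F1) gives
$\PP(S\le\gamma-j\tau)\le\Phi(b-j)$. Hence
\[
\PP(\mathcal E,\ \tau_*>j\tau)\le\frac{\Phi(b-j)}{\Phi(-A-2)} .
\]
If $j=C\sqrt{\ln(2+\sigma)}$ with $C$ large enough, the right side is at most $\theta\phi(A+1)/2$. We
conclude that
\[
f=\E f_*\ge\frac{c}{j\tau}\,\PP(\mathcal E,\ \tau_*\le j\tau)\ge\frac{c\,\theta}{j\tau},
\]
which is the stated bound. \qed

\begin{lem}[Small Volatility]\label{lem:small}
For every $A'>0$ there are $\sigma_0\in(0,1/2]$ and $c>0$, depending only on $A'$, such that
$f\tau\ge c$ whenever $\sigma\le\sigma_0$ and $|b|\le A'$.
\end{lem}

\begin{proof}
Let $m_i=\E X_i>0$, and let $\varsigma^2$ be the variance of $S$. The Hermite component of $S$ of degree
$k\ge1$ has variance
\[
v_k=\frac1{k!}\sum_{i,j}m_im_j\Sigma_{ij}^k .
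\]
Since $|\Sigma_{ij}|\le\sigma^2\le1$, we have $v_k\le2\sigma^2v_2/k!$ for $k\ge3$. Thus
$S=P(Z)+\mathcal R$, where $P$ is a quadratic polynomial, $\E\mathcal R^2\le\sigma^2\varsigma^2$, and
$P(Z)$ has variance at least $\varsigma^2/2$. By (F5) and Chebyshev's inequality,
\[
\PP(|S-\gamma|\le\delta\varsigma)\le C\sqrt\delta+\sigma^2/\delta^2 ,
\]
with $C$ absolute. Choose first $\delta$ and then $\sigma_0$ so that the right side is less than
$\min_{|b|\le A'}(\Phi(b)-\Phi(b-1))$. This forces $\tau\ge\delta\varsigma$.

By Chebyshev's inequality again, the quantiles of $S$ at levels $\Phi(b)$ and $\Phi(b+1)$ differ by at
most $C'\varsigma$, where $C'$ depends only on $A'$. The concavity of $\Phi^{-1}\circ\ell$ then gives
$f\ge\phi(b)/(C'\varsigma)$. Multiplying the two bounds completes the proof.
\end{proof}

\end{document}
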